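# The Vertices of the Unit-time Open Shop Scheduling Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng and Shakhlevich described the ordered completion times of the preemptive unit-time open shop with $n$ jobs and $m$ machines by a polyhedron, and noticed that it may have a half-integral vertex. We ask what its vertices are and how fractional they can be. We show that the vertices are obtained by splitting the jobs into consecutive batches and giving each batch in turn the earliest common deadline. Any linear function can be minimized over the polyhedron in $O(n)$ arithmetic operations. The largest denominator of a vertex is exponential in $n$ for every fixed $m\ge3$, and it equals $\exp\big((1+o(1))\,n\sqrt{(\ln m)/m}\,\big)$ when $m\to\infty$ and $n\ge m^2$. For $m\ge 3$ and $n=(d+1)(m+1)$, the polyhedron has a $d$-dimensional cube of Klee–Minty type as a face. As a result, the trade-off curve between the makespan and a suitable position-weighted sum of completion times has at least $2^d$ vertices.

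*Keywords:* Scheduling; Open shop; Parallel machines; Preemption; Scheduling polyhedron; Landau's function

## 1 Introduction

In the unit-time open shop, each of $n$ jobs needs one unit of processing on each of $m$ machines, in any order. No job is on two machines at once, and no machine works on two jobs at once. Unless stated otherwise, preemption is allowed. The attainable completion times are then the same as for $n$ preemptive jobs of length $m$ on $m$ identical parallel machines [5].

The jobs are interchangeable, so we number them in the order of their completion times, $C_1\le\dots\le C_n$. We consider the objective function

$$G=\sum_{i=1}^n a_iC_i ,$$

where the weight $a_i\ge0$ belongs to the $i$-th position. Equivalently, the weights belong to the jobs and the order of completion is prescribed. Examples are

- $G_1=\sum w_iC_i$ with $w_1\ge\dots\ge w_n$, which gives the usual total weighted completion time problem;
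- $G_2=C_k$, which covers the makespan and the median completion time;
- $G_3=C_k+\dots+C_l$, a trimmed sum of completion times;
- $G_4=C_b+C_{2b}+C_{3b}+\cdots$, the total shipping time when finished jobs leave in lots of size $b$.

Such functions are known as ordered weighted averages; see [1] for recent work on a criterion of this kind. In the three-field notation our problems are $O|p_{ik}=1,pmtn|G$ and $P|p_i=m,pmtn|G$.

Cheng and Shakhlevich [7] introduced a polyhedron $\mathcal P$, denoted $\mathcal P^1$ in their paper, over which these problems become linear programs. They exhibited the vertex $(3,3,4.5,4.5)$ for $n=4$, $m=3$. Since their objective functions induce the order of the jobs, they then replaced $\mathcal P$ by an integral relaxation. The nonpreemptive polyhedron of Queyranne and Schulz [19] is supermodular, so its vertices are given by a greedy rule. To our knowledge, the vertices of $\mathcal P$ have not been studied, and the known methods for a prescribed order of completion rely on general linear programming [14, 18].

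Our first objective is to determine these vertices and to optimize over them combinatorially. We obtain a complete description and an algorithm with $O(n)$ operations, which becomes $O(nm)$ for equal-length jobs on uniform machines.

Our second objective is to find out how far $\mathcal P$ is from being integral. For many preemptive problems on identical machines with integer data, preemptions at integer times suffice [3, 4]. On the other hand, Sauer and Stone [20], Coffman, Ng and Timkovsky [8], and Chen et al. [6] gave instances on identical machines that require an exponentially fine time scale. Those instances use precedence constraints. We show that position weights have the same effect for identical independent jobs, already for $G_4$ with $b=2$ on three machines. For large $m$ and $n\ge m^2$, we determine the logarithm of the largest denominator asymptotically.

A similar contrast appears with two criteria. The trade-off curve between the makespan and the total completion time can be generated in polynomial time, even on uniform machines [16]. We show that for every fixed $m\ge 3$ the curve for the makespan and $G$ may have exponentially many vertices.

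Section 2 describes the vertices of $\mathcal P$. Section 3 deals with their denominators and with the Klee–Minty faces. Section 4 contains the algorithm and the result for two criteria. Concluding remarks are in Section 5.

## 2 The vertices of the solution region

The scheduling polyhedron is

$$\mathcal P:\quad \begin{cases} m\le C_1\le C_2\le\dots\le C_n,\\[2pt] \sum_{i=\mu-m+1}^{\mu}C_i\ge\mu m, & \mu=m+1,\dots,n.\end{cases}\tag{1}$$

We use two known results. The first comes from Theorems 1 and 2 of [7] and the discussion preceding them, and it builds on [5, 11, 12]. The second is due to Landau [15].

**Result A** *The ordered completion times of any feasible schedule, for either of the two problems, form a point of $\mathcal P$. For any $\mathbf C\in\mathcal P$, both problems have a feasible schedule which completes each job $i$ by time $C_i$. If $\mathbf C$ is integer, the open shop schedule can be chosen nonpreemptive.*

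**Result B** *Let $L(m)$ be the largest least common multiple of positive integers whose sum is at most $m$. Then $L(m)$ is a product of powers of distinct primes, these powers having sum at most $m$, and $\ln L(m)\sim\sqrt{m\ln m}$ as $m\to\infty$.*

By Result A, minimizing $G$ over all schedules is equivalent to minimizing it over $\mathcal P$.

Put $C_i=0$ for $i\le0$, and let $\varphi(x)=x^+-(x-m)^+$, where $x^+=\max\{x,0\}$. We define the *gaps* $c_\nu=C_{\nu+1}-C_\nu$ for $\nu=0,\dots,n-1$, and the *slacks*

$$\sigma_\mu=\sum_{i=\mu-m+1}^{\mu}C_i-\mu m=\sum_{\nu=0}^{n-1}\varphi(\mu-\nu)\,c_\nu-\mu m,\qquad \mu=0,\dots,n.\tag{2}$$

Observe that $\sigma_0=0$ and that $\sigma_\mu=\sum_{i=1}^\mu(C_i-m)$ for $\mu\le m$. Hence $\mathcal P$ consists of the vectors whose gaps and slacks are all nonnegative.

A *batching* is a set of integers $R=\{0=r_0<r_1<\dots<r_q=n\}$. Its $j$-th batch is the set of jobs in $(r_{j-1},r_j]$, and it has size $\ell_j=r_j-r_{j-1}$. The *batch vector* $\mathbf C^R$ is defined by

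$$c_\nu=0\quad(\nu\notin R),\qquad \sigma_\mu=0\quad(\mu\in R).\tag{3}$$

This system has a unique solution. The jobs of batch $j$ share a value $x_j$, given for $j=1,\dots,q$ by

$$x_j=\begin{cases} r_j, & \ell_j\ge m,\\[2pt] \dfrac1{\ell_j}\Big(mr_j-\sum_{i=r_j-m+1}^{r_{j-1}}C_i\Big), & \ell_j<m.\end{cases}\tag{4}$$

For a given batching we write $g_i=c_{r_i}$, $i=0,\dots,q-1$.

**Lemma 1** *Suppose that $c_\nu=0$ for all $\nu\notin R$, and for $1\le j\le q$ let*

$$\psi_j(x)=\sum_{i<j}g_i\,\varphi(x-r_i)-mx .$$

*Then $\sigma_\mu=\psi_j(\mu)$ for $0\le\mu\le r_j$. If $g_0,\dots,g_{j-1}\ge0$, then $\psi_j$ is concave on $[r_{j-1},\infty)$.*

The lemma follows from (2), because $\varphi$ vanishes on $(-\infty,0]$ and is concave on $[0,\infty)$.

**Theorem 1** *The polyhedron $\mathcal P$ has the following properties.*

1) *Its vertices are exactly the batch vectors.*

2) *Each vertex equals $\mathbf C^R$ for exactly one batching $R$ which satisfies the condition*

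$$\text{for each } j=1,\dots,q-1 \text{ there is } i<j \text{ with } r_{j-1}<r_i+m<r_{j+1}.\tag{5}$$

3) *It is integral if and only if $m\le2$ or $n\le m$.*

**Proof.** 1) Consider $\mathbf C^R$. We have $g_0=x_1>0$. Suppose that $g_0,\dots,g_{j-1}\ge0$. The concave function $\psi_j$ vanishes at $r_{j-1}$ and $r_j$, so it is nonnegative between these points and nonpositive beyond $r_j$. Thus $\sigma_\mu\ge0$ throughout batch $j$. If $j<q$, then

$$0=\sigma_{r_{j+1}}=\psi_j(r_{j+1})+g_j\,\varphi(\ell_{j+1})\tag{6}$$

gives $g_j\ge0$. By induction, $\mathbf C^R\in\mathcal P$. It is a vertex because it is the only solution of (3).

Conversely, let $\mathbf C$ be a vertex and put $R=\{\nu: c_\nu>0\}\cup\{n\}$. This set contains $0$. The face of $\mathcal P$ defined by $c_\nu=0$, $\nu\notin R$, has coordinates $g_0,\dots,g_{q-1}$. By the concavity in Lemma 1, the face is described by $g_i\ge0$ and the $q$ inequalities $\sigma_{r_1},\dots,\sigma_{r_q}\ge0$. The point $\mathbf C$ is a vertex of this face with all $g_i>0$. Hence all of the latter $q$ inequalities are tight, and $\mathbf C=\mathbf C^R$.

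2) By the last argument, every vertex comes from exactly one batching with all $g_j>0$. Suppose that $g_0,\dots,g_{j-1}>0$. By (6), $g_j>0$ if and only if $\psi_j$ is not linear on $[r_{j-1},r_{j+1}]$. This happens if and only if one of its breakpoints $r_i+m$, $i<j$, lies strictly inside that interval. So all $g_j$ are positive if and only if (5) holds.

3) If $m\le2$, then (4) only involves division by 1. If $n\le m$, then (5) forces $q=1$, and the only vertex is $(m,\dots,m)$. In the remaining cases, any batching with $r_1=2$ and $r_2=m+1$ gives $x_2=m^2/(m-1)$, which is not an integer. ■

As an illustration, let $n=4$ and $m=3$. Condition (5) holds for $\{0,4\}$, $\{0,1,4\}$, $\{0,2,4\}$ and $\{0,3,4\}$. The vertices are therefore

$$(4,4,4,4),\quad(3,4,4,4),\quad(3,3,4.5,4.5),\quad(3,3,3,6).$$

The choice between $c_\nu=0$ and $\sigma_\nu=0$ at each index resembles the description of extreme points of Leontief substitution systems by Veinott [21].

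## 3 Some properties of vertices and faces

### 3.1 Lower and upper bounds on denominators

We first show how the gaps of a vertex depend on each other. For $1\le j<q$, let $h_j$ be the function which equals 1 at $r_j$, vanishes outside $(r_{j-1},r_{j+1})$, and is linear on $[r_{j-1},r_j]$ and on $[r_j,r_{j+1}]$.

**Lemma 2** *The gaps of $\mathbf C^R$ satisfy*

$$g_j=\sum_{i=0}^{q-1}h_j(r_i+m)\,g_i,\qquad j=1,\dots,q-1.$$

**Proof.** For a function $f$, let $[f]$ be the slope of its chord over $[r_j,r_{j+1}]$ minus the slope of its chord over $[r_{j-1},r_j]$. For $f(x)=(x-t)^+$ we have $[f]=h_j(t)$. Since $\psi_q$ vanishes on $R$,

$$0=[\psi_q]=\sum_i g_i\big(h_j(r_i)-h_j(r_i+m)\big).$$

Finally, $h_j(r_i)$ is 1 for $i=j$ and 0 otherwise. ■

Some vertices, such as $(4,4,4,4)$ above, are dominated by other points of $\mathcal P$. The next lemma shows that those with short batches cannot be avoided, even for small weights.

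**Lemma 3** *If all batches of $R$ have size at most $m$, then there are integer weights $1\le a_i\le2m+1$ for which every optimal schedule has the completion time vector $\mathbf C^R$.*

**Proof.** The function $2\sum_{j=1}^q\sigma_{r_j}+\sum_{\nu\notin R}c_\nu$ is nonnegative on $\mathcal P$ and vanishes only at $\mathbf C^R$. Each $C_i$ occurs in at least one and at most $m$ of the slacks $\sigma_{r_j}$. Its coefficient in the second sum is $-1$, $0$ or $1$. Take $a_i$ to be the total coefficient of $C_i$ and apply Result A. ■

The *denominator* of a vertex is the least common denominator of its coordinates. Let $D(n,m)$ be the largest denominator of a vertex of $\mathcal P$.

**Theorem 2** *For all $m\ge3$ and $n\ge1$,*

$$\frac1m\,L(m-1)^{\lfloor n/(m-1)\rfloor-\sqrt{2m}}\ \le\ D(n,m)\ \le\ \big(m\,L(m)\big)^{\lceil n/m\rceil}.\tag{7}$$

*The lower bound holds for a vertex which is the unique optimum for some integer weights $1\le a_i\le2m+1$. As $m\to\infty$, uniformly in $n\ge m^2$,*

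$$\ln D(n,m)=(1+o(1))\,n\sqrt{\frac{\ln m}{m}} .$$

The proof is deferred to the Appendix. Observe that $L(m-1)\ge2$, so $D(n,m)$ is exponential in $n$ for every fixed $m\ge3$.

Distinct completion times may also be forced to lie exponentially close together. Let $m\ge3$ and $n=km+1$. For $i=0,\dots,k$, put $z_i=im$ if $i$ is even and $z_i=(i-1)m+2$ if $i$ is odd. Let $R$ consist of all numbers $z_i$ and $im+1$.

For $i\ge1$, the neighbours of $z_i$ in $R$ are $(i-1)m+1$ and $im+1$. The only point of $R+m$ strictly between them is $z_{i-1}+m$, and Lemma 2 gives $c_{z_i}=c_{z_{i-1}}/(m-1)$. For the weights of Lemma 3, every optimal schedule therefore has two completion times at distance exactly $m/(m-1)^k$.

### 3.2 Klee–Minty faces

For $m\ge3$ put $\theta=(m-2)/(2m-2)$, so that $1/4\le\theta<1/2$. With $v_0=\theta$, consider the polytope

$$\mathcal Q_d:\qquad \theta(1+v_{k-1})\ \le\ v_k\ \le\ 1-\frac{v_{k-1}}{m-1},\qquad k=1,\dots,d.\tag{8}$$

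If $0<v_{k-1}<1$, then the lower bound in (8) lies in $(0,2\theta)$ and the upper bound lies in $(2\theta,1)$. By induction, all $v_k$ lie in $(0,1)$ and the two bounds never meet. Thus $\mathcal Q_d$ has $2^d$ vertices, obtained by making one inequality of each pair tight. As in the cube of Klee and Minty [13], the lower bound increases with $v_{k-1}$ and the upper bound decreases.

**Theorem 3** *Let $m\ge3$, $d\ge1$, $t_k=k(m+1)$ and $n=t_{d+1}$. Then $\mathcal P$ has a face $\mathcal F$ which is mapped bijectively onto $\mathcal Q_d$ by*

$$v_k=\frac{C_{t_{k+1}}-t_{k+1}}{m-1},\qquad k=1,\dots,d.\tag{9}$$

**Proof.** Split $\{1,\dots,n\}$ into the sets

$$T=\{t_k+m-1,\ t_k+m+1: 0\le k\le d\},\qquad E=\{t_k+m:1\le k\le d\},$$

and the set $Z$ of the remaining indices. Let $\mathcal F$ be the face defined by

$$\sigma_\mu=0\quad(\mu\in T),\qquad c_\nu=0\quad(\nu\in Z).\tag{10}$$

We use (9) also for $k=0$ and $k=-1$, so that $v_{-1}=0$. For $0\le k\le d$, the jobs $t_k+1,\dots,t_k+m-1$ have a common value. The equations $\sigma_{t_k+m-1}=\sigma_{t_k+m+1}=0$ then amount to

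$$\begin{aligned}C_{t_k+1}=\dots=C_{t_k+m-1}&=t_k+m-v_{k-1},\\ C_{t_k+m}&=t_k+2m-1+(m-2)v_{k-1}-(m-1)v_k .\end{aligned}$$

It follows that

$$\begin{aligned}c_{t_k+m}&=2(m-1)v_k-(m-2)(1+v_{k-1}),\\ \sigma_{t_k+m}&=(m-1)(1-v_k)-v_{k-1}.\end{aligned}\tag{11}$$

The only equation of (10) not yet used is $c_m=0$, which says that $v_0=\theta$. So $v_1,\dots,v_d$ are affine coordinates on the solution set of (10). By (11), every point of $\mathcal F$ satisfies (8).

Conversely, at a vertex of $\mathcal Q_d$ we have $c_\mu=0$ or $\sigma_\mu=0$ for every $\mu\in E$. The corresponding point is a batch vector, so it belongs to $\mathcal P$ by Theorem 1. By convexity, every point of $\mathcal Q_d$ corresponds to a point of $\mathcal F$. ■

For $m=3$, all points of $\mathcal F$ begin with $(3,3,4.5,4.5)$, the vertex found in [7].

## 4 Algorithms and complexity

### 4.1 Linear objective function

In this subsection the weights may have any sign. With $A_\nu=\sum_{i>\nu}a_i$ we have $G=\sum_\nu A_\nu c_\nu$. Increasing a gap preserves feasibility, so $G$ is unbounded below if some $A_\nu$ is negative. We assume from now on that all $A_\nu\ge0$.

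Introduce dual variables $y_1,\dots,y_n$, with $y_i=0$ for $i>n$, and put

$$W_\nu=\sum_{k\ge1}\big(\varphi(k)-\varphi(k-1)\big)y_{\nu+k}=y_{\nu+1}+\dots+y_{\nu+m}.$$

Summation by parts and (2) give the identity

$$G=m\sum_{i=1}^ny_i+\sum_{\nu=0}^{n-1}(A_\nu-W_\nu)\,c_\nu+\sum_{\mu=1}^{n}(y_\mu-y_{\mu+1})\,\sigma_\mu .\tag{12}$$

Suppose that a batching $R$ and a vector $\mathbf y$ satisfy the following conditions:

(a) $\mathbf y$ is constant on each batch, and $y_1\ge\dots\ge y_n\ge0$;

(b) $W_\nu\le A_\nu$ for all $\nu$, with equality for $\nu\in R$.

Then the last two sums in (12) are nonnegative on $\mathcal P$ and vanish at $\mathbf C^R$. Hence $\mathbf C^R$ is optimal.

We construct $R$ and $\mathbf y$ from right to left. The procedure adapts the pool-adjacent-violators method of Ayer et al. [2]. The common value of $\mathbf y$ on a batch is called its *price*.

**Algorithm.** For $\nu=n-1,\dots,0$ perform the following steps.

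1. Create a new first batch $\{\nu+1\}$, and choose its price so that $W_\nu=A_\nu$.
2. While the first batch $(\nu,u]$, of price $y'$, is followed by a batch $(u,w]$ of price $y''>y'$, merge the two into one batch of price

$$\bar y=\frac{\varphi(u-\nu)\,y'+\big(\varphi(w-\nu)-\varphi(u-\nu)\big)\,y''}{\varphi(w-\nu)} .$$

Return the batch vector of the final batching.

**Theorem 4** *If a linear function is bounded below on $\mathcal P$, the algorithm finds a minimizing vertex in $O(n)$ arithmetic operations.*

**Proof.** We claim that during stage $\nu$ we have $W_\rho\le A_\rho$ for all $\rho\ge\nu$, with equality if $\rho$ is the left end of a batch. Step 1 establishes the equality for $\rho=\nu$ and does not affect $W_\rho$ for $\rho>\nu$.

Consider a merge. We have $y'\le\bar y\le y''$. The value $W_\rho$ is unchanged for $\rho\ge w$ and does not increase for $u\le\rho<w$. For $\nu\le\rho<u$ it changes by

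$$(\bar y-y')\,\varphi(u-\rho)-(y''-\bar y)\big(\varphi(w-\rho)-\varphi(u-\rho)\big).$$

This expression is zero at $\rho=\nu$. It is nonincreasing in $\rho$, because $\varphi$ is nondecreasing and concave on $[0,\infty)$. The claim follows, and with it condition (b).

At the end of each stage the prices are nonincreasing. The last batch $(r,n]$ has price $A_r/\varphi(n-r)\ge0$. So (a) holds as well.

There are at most $n-1$ merges, each taking constant time. Since $W_{\nu+1}=A_{\nu+1}$ at the start of stage $\nu$, Step 1 reduces to

$$y_{\nu+1}=a_{\nu+1}+y_{\nu+m+1}.$$

We store the batches in a doubly linked list. Once $\nu+m+1\le n$, we keep a pointer to the batch containing that job, and update it in constant time per stage and per merge. Finally, (4) is evaluated in $O(n)$ operations using prefix sums. ■

At every moment the prices solve a triangular system of equations $W_\rho=A_\rho$ with integer coefficients at most $m$. For rational weights they therefore have polynomial size, and the algorithm is strongly polynomial. A schedule is obtained from the optimal vector as in [7].

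As an example, let $m=3$, $n=2q$ and $G=C_2+C_4+\dots+C_n$. If all batches are pairs, then (4) gives

$$C_{2j-1}=C_{2j}=2j+\tfrac23\Big(1-\big(-\tfrac12\big)^j\Big).\tag{13}$$

Define the prices $\eta_j$ of the pairs by $\eta_{q+1}=0$ and $2\eta_j+\eta_{j+1}=q-j+1$. The differences $\delta_j=\eta_j-\eta_{j+1}$ satisfy $\delta_q=1/2$ and $\delta_j=(1-\delta_{j+1})/2$, so they all lie in $(0,1)$. Moreover, $W_{2j-2}=A_{2j-2}$ and $W_{2j-1}=A_{2j-1}-\delta_j$. By (12), the vector (13) is the unique optimum.

Both its makespan and its objective value have denominator $2^{n/2-1}$. In particular, for $n\ge4$ no integral polyhedron can replace $\mathcal P$ for this objective.

### 4.2 Trade-off with the makespan

For nonnegative weights, the Pareto-optimal pairs $(C_{\max},G)$ form a convex polygonal line, the *trade-off curve*. We count its end points among its vertices. Each vertex of the curve is the image of a vertex of $\mathcal P$.

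For $m=1$ all vertices of $\mathcal P$ have $C_n=n$. For $m=2$ they are integer and satisfy $C_{n-1}+C_n=2n$ and $n-1\le C_{n-1}\le C_n$, so $C_n\in\{n,n+1\}$. In both cases the curve has at most two vertices.

Exponentially many breakpoints in parametric linear programming were found by Murty [17], and Gärtner et al. [10] obtained them from the Klee–Minty cube with geometrically scaled costs. We apply that idea to the face of Theorem 3.

**Theorem 5** *Let $m\ge3$, $d\ge1$ and $n=(d+1)(m+1)$. There are positive integer weights of $O(n)$ bits each for which the trade-off curve has at least $2^d$ vertices.*

**Proof.** Put $K=4m$ and

$$H_k(x)=\min\Big\{-\sum_{i=1}^kK^iv_i\ :\ \mathbf v\in\mathcal Q_k,\ v_k=x\Big\}.$$

We show by induction that $H_k$ consists of $2^k-1$ linear pieces whose slopes increase strictly and lie in $(-2K^k,0)$. This holds for $H_1(x)=-Kx$.

Let $[\underline v,\overline v]$ be the domain of $H_{k-1}$. Since $H_{k-1}$ is decreasing, it is best to take $v_{k-1}$ as large as (8) permits. Hence

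$$H_k(x)=-K^kx+H_{k-1}\big(\min\{x/\theta-1,\ \overline v,\ (m-1)(1-x)\}\big).$$

As $x$ runs through the domain of $H_k$, the argument of $H_{k-1}$ rises from $\underline v$ to $\overline v$, stays constant, and returns to $\underline v$. The constant part has positive length because $\overline v<1$. The slopes in the three parts are

$$-K^k+s/\theta,\qquad -K^k,\qquad -K^k-(m-1)s,$$

where $s$ runs through the slopes of $H_{k-1}$, first in increasing and then in decreasing order. These $2^k-1$ slopes increase strictly. They lie in $(-2K^k,0)$, since $|s|<2K^{k-1}$ and $2\max\{1/\theta,m-1\}<K$. This completes the induction.

Consequently, for each of the $2^d$ vertices of the graph of $H_d$ there is $\lambda\in(0,2K^d)$ such that $H_d(x)+\lambda x$ is minimized only at that vertex.

It remains to confine the optimum to $\mathcal F$. With $T$ and $Z$ as in (10), put

$$\Pi=2\sum_{\mu\in T}\sigma_\mu+\sum_{\nu\in Z}c_\nu,\qquad \Psi=-\sum_{k=1}^dK^kC_{t_{k+1}},\qquad M=5\cdot2^nK^dmn .$$

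Let $G$ be the linear part of $M\Pi+\Psi$. As in Lemma 3, every $C_i$ has a positive integer coefficient in $\Pi$. So the weights of $G$ are positive integers. They have $O(n)$ bits because $K^d\le2^n$.

By (4), every vertex of $\mathcal P$ has denominator at most $\prod_j\ell_j\le2^n$. Thus $\Pi\ge2^{-n}$ at the vertices outside $\mathcal F$, while $\Pi=0$ on $\mathcal F$. The coordinates of a vertex lie in $[0,mn]$, because $\sigma_n=0$. For $0<\lambda<2K^d$ we therefore have $|\Psi+\lambda C_n|\le2K^dmn$ at all vertices.

By the choice of $M$, every vertex minimizing $G+\lambda C_n$ lies in $\mathcal F$. The optimal face is bounded, as the weights are positive, so it is contained in $\mathcal F$. On $\mathcal F$,

$$G+\lambda C_n=(m-1)\Big(-\sum_{k=1}^dK^kv_k+\lambda v_d\Big)+\text{const}.$$

Hence $2^d$ different pairs $(C_n,G)$ occur as unique minimizers of $G+\lambda C_n$ for some $\lambda>0$. Each of them is a vertex of the trade-off curve. ■

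### 4.3 Uniform machines

Suppose that the jobs have length $p$ and the parallel machines have speeds $s_1\ge\dots\ge s_m>0$. Redefine $\varphi(k)=s_1+\dots+s_{\min\{k,m\}}$ for positive integers $k$. Let $\varphi$ vanish on $(-\infty,0]$ and be linear between integers.

By the cut condition for the flow model of Federgruen and Groenevelt [9], deadlines $0\le C_1\le\dots\le C_n$ can be met if and only if every set $B$ of jobs satisfies

$$p\,|B|\le\int_0^\infty\varphi\big(|\{i\in B:C_i>t\}|\big)\,dt .$$

Among the sets of size $\mu$, the integral is smallest for $B=\{1,\dots,\mu\}$. The condition therefore becomes $\sum_\nu\varphi(\mu-\nu)c_\nu\ge\mu p$ for all $\mu$. This has the form of the last expression in (2), with $\mu p$ in place of $\mu m$.

Lemma 1, part 1) of Theorem 1 and the correctness of the algorithm require only that $\varphi$ vanish on $(-\infty,0]$, be nondecreasing and concave on $[0,\infty)$, and have $\varphi(1)>0$. So the vertices are again the solutions of (3). Step 1 and the solution of (3) now take $O(m)$ operations per job. An optimal completion time vector for $Q|p_i=p,pmtn|G$ with positive weights is thus found in $O(nm)$ operations.

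If $s_1>s_2$, then $\varphi$ has a breakpoint at 1. The argument for part 2) of Theorem 1 then shows that all $2^{n-1}$ batchings give different vertices.

## 5 Conclusions

We have determined the vertices of the polyhedron of Cheng and Shakhlevich and shown how to optimize over them in a linear number of operations. The polyhedron is integral for at most two machines. For any fixed number $m\ge3$ of machines, its denominators and its trade-off curves can be exponential in the number of jobs.

These results concern preemptive schedules. Rounding an optimal vertex up gives an integer point of $\mathcal P$. Since all $C_i\ge m$, Result A then yields a nonpreemptive open shop schedule within a factor $1+1/m$ of the optimum for nonnegative weights. We have not addressed the exact solution of the nonpreemptive problem. Another question is the largest size of the trade-off curve as a function of both $n$ and $m$, for which Theorem 5 gives only a lower bound.

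## Appendix

**Proof of Theorem 2**

*Upper bound.* Fix a vertex $\mathbf C^R$. Let $S_\mu=\sum_{i\le\mu}C_i$, and let $\Delta(\mu)$ be the least common denominator of $C_1,\dots,C_\mu$, with $\Delta(0)=1$. By (4), adding one batch multiplies $\Delta$ by at most $m$.

Suppose that $u,w\in R$ and $u\le w\le u+m$. For each $r\in R\cap[u,w]$, the equation $\sigma_r=0$ reads $S_r=S_{r-m}+mr$, where $r-m\le u$. So $\Delta(u)S_r$ is an integer. The batches between $u$ and $w$ have values $x_j=(S_{r_j}-S_{r_{j-1}})/\ell_j$, and their sizes add up to at most $m$. Therefore

$$\Delta(w)\le L(m)\,\Delta(u).\tag{14}$$

Let $e_k$ be the smallest element of $R$ which is at least $\min\{km,n\}$. If $e_{k+1}>e_k$, let $w$ be the predecessor of $e_{k+1}$ in $R$. Then $e_k\le w<(k+1)m\le e_k+m$. Applying (14) and adding one more batch, we obtain

$$\Delta(e_{k+1})\le mL(m)\,\Delta(e_k).$$

Since $e_0=0$ and $e_{\lceil n/m\rceil}=n$, the upper bound in (7) follows.

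*Lower bound.* By Result B, $L(m-1)=b_0b_1\cdots b_{s-1}$, where the $b_j\ge2$ are powers of distinct primes with sum at most $m-1$. They are distinct integers, so $s<\sqrt{2m}$. Append terms $b_s=\dots=b_{Q-1}=1$, if necessary, to make the sum exactly $m-1$. Write $b(t)=b_{t\bmod Q}$.

Put $k=\lfloor n/(m-1)\rfloor-1$. If $k<s$, the lower bound in (7) is less than 1, and the batching into single jobs will do. So let $k\ge s$. Take the batching whose sizes are $b_0,\dots,b_{Q-1}$, repeated $k+1$ times, followed by single jobs. Lemma 3 applies to it. Let $\Delta$ be the denominator of its batch vector.

The pattern has period $m-1$. Thus $r_i+m$ is one more than the boundary with index $i+Q$ in the periodically continued pattern. For $1\le t<(k+1)Q$, this point can lie in $(r_{t-1},r_{t+1})$ only if $i+Q$ equals $t-1$ or $t$. Lemma 2 gives

$$g_t=\Big(1-\frac1{b(t)}\Big)g_{t-Q}+\frac1{b(t-1)}\,g_{t-Q-1},\tag{15}$$

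where $g_0=m$ and $g_t=0$ for $t<0$.

Consider walks on the integers with two kinds of steps. A *short* step from $t$ to $t+Q$ has weight $1-1/b(t)$, and a *long* step from $t$ to $t+Q+1$ has weight $1/b(t)$. The weight of a walk is the product of the weights of its steps. By (15), $g_t/m$ is the total weight of the walks from $0$ to $t$.

Fix $j<s$, let $b_j=\pi^e$ with $\pi$ prime, and consider the walks from $0$ to $t=kQ+j$. Call a step *critical* if it starts at a position congruent to $j$ modulo $Q$. The weight of a critical step has $\pi$-adic valuation exactly $-e$. The weight of any other step is zero or has nonnegative valuation.

Each such walk has $j+zQ$ long steps and $k-z$ steps in total, for some integer $z\ge0$. Its first $j$ long steps start at positions congruent to $0,\dots,j-1$, so they are not critical. The walk therefore has at most $k-j$ critical steps. Equality holds for just one walk, namely $j$ long steps followed by $k-j$ short ones. Its weight is

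$$\frac1{b_0\cdots b_{j-1}}\Big(1-\frac1{b_j}\Big)^{k-j},$$

which has valuation $-e(k-j)$. Every other walk has weight zero or a larger valuation.

It follows that $g_t/m$ has valuation exactly $-e(k-j)$. Since $\Delta g_t$ is an integer, $b_j^{\,k-j}$ divides $m\Delta$. This holds for each $j<s$, and the $b_j$ are pairwise coprime. Hence

$$m\Delta\ \ge\ \prod_{j<s}b_j^{\,k-j}\ \ge\ L(m-1)^{k+1-s},$$

which proves the lower bound in (7).

For $n\ge m^2$, both exponents in (7) equal $(n/m)(1+O(m^{-1/2}))$. The asymptotic formula now follows from Result B. ■
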